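# Near-Optimal Packings of Bounded Degree Spanning Trees in Highly Connected Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the MINIMUM BOUNDED DEGREE SPANNING TREE PACKING problem, the input is a multigraph with $m$ edges, edge costs, a degree bound $B_v$ for each vertex $v$, and an integer $k$. The goal is to find $k$ edge-disjoint spanning trees of least total cost, each of which obeys the bounds. For $k=1$, Singh and Lau obtain optimal cost with degrees at most $B_v+1$. For general $k$, known results give an additive violation of $O(\log k)$.

We show that a small constant violation suffices if a few trees may be given up. Let $\Lambda=\min\{\max_v B_v,\lceil\log_2 2m\rceil\}$. On a feasible instance, our polynomial time algorithm returns $k-O(\sqrt k+\Lambda^2)$ edge-disjoint spanning trees with degrees at most $B_v+2$. Their average cost is at most that of an optimal solution. The number of trees is $(1-o(1))k$ when $k/\Lambda^2\to\infty$. If the fractional solution being rounded has a fixed positive slack in every degree constraint, the degrees are at most $B_v+1$. The method is an iterative relaxation that rounds a batch of trees while maintaining a fractional tree on the unused edges.

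## 1. INTRODUCTION

The MINIMUM BOUNDED DEGREE SPANNING TREE PACKING problem ($k$-MBDST) is specified by a loopless multigraph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges, costs $c:E\to\mathbb Q$, integer bounds $B_v$, and a positive integer $k$. A solution consists of edge-disjoint spanning trees $T_1,\dots,T_k$ with $d_{T_i}(v)\le B_v$ for all $i$ and $v$. We write $\mathrm{OPT}_k$ for the least total cost of a solution.

Singh and Lau [19] settled the case $k=1$ by finding a tree of cost at most $\mathrm{OPT}_1$ with degrees at most $B_v+1$. Their algorithm cannot simply be repeated, because deleting its tree may disconnect the graph. Results of Király, Lau and Singh [15] and Hörsch [13] together give $k$ trees of total cost at most $\mathrm{OPT}_k$ with degrees $B_v+O(\log k)$. We reduce this violation to two, at the price of a lower order term in the number of trees when $k$ is large.

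**THEOREM 1.1.** *Let $\Lambda=\min\{\max_vB_v,\lceil\log_2 2m\rceil\}$. Given a feasible instance of $k$-MBDST, one can find in polynomial time $r\ge k-O(\sqrt k+\Lambda^2)$ edge-disjoint spanning trees of total cost at most $\frac rk\mathrm{OPT}_k$, each with degree at most $B_v+2$ at every vertex $v$. If the instance also prescribes integer lower bounds $A_v$, the degrees are moreover at least $A_v-3$.*

This is a consequence of a rounding theorem. Let $P(G)$ be the spanning tree polytope, and let $\delta(v)$ be the set of edges at $v$. The Singh–Lau theorem turns any $x\in P(G)$ into one tree of cost at most $c(x)$ with $d_T(v)<x(\delta(v))+2$. If all coordinates of $x$ are at most $1/k$, we obtain almost $k$ disjoint trees with almost the same upper bound.

**THEOREM 1.2.** *Let $x\in P(G)$ satisfy $x_e\le 1/k$ for all $e$, and let $0<\eta\le1$. Put $\beta=\max_v x(\delta(v))$ and $\Lambda=\min\{\beta,\lceil\log_2 2m\rceil\}$. One can find in polynomial time*
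$$r\ \ge\ k-O\!\left(\sqrt k/\eta+\Lambda^2/\eta^4\right)$$
*edge-disjoint spanning trees $T_1,\dots,T_r$ with $\sum_i c(T_i)\le r\,c(x)$ and*
$$x(\delta(v))-3-\eta\ <\ d_{T_i}(v)\ <\ x(\delta(v))+2+\eta\qquad\text{for all } i \text{ and } v.$$

Throughout, numerical inputs are rational and the constants in $O(\cdot)$ are absolute. We note three special cases.

1. If $x(\delta(v))\le B_v-\eta$ for all $v$, then every tree has degrees at most $B_v+1$.
2. If $G$ is the union of $k$ edge-disjoint spanning trees, take $x\equiv1/k$ and $\eta=1/2$. We get $k-O(\sqrt k+\Lambda^2)$ edge-disjoint spanning trees whose degrees differ by at most $5$ at every vertex.
3. Every $d$-regular $d$-edge-connected multigraph has $d/2-O(\sqrt d)$ edge-disjoint spanning trees of maximum degree at most $4$, whatever its size. Here we take $x\equiv 2(n-1)/(dn)$. This lies in $P(G)$ because a nonempty proper subset $S$ of $V$ spans at most $d(|S|-1)/2$ edges.

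Some violation is unavoidable unless P = NP. Indeed, replace each edge of a graph that has a Hamiltonian path by $k$ parallel copies, and set $B_v=2$. Even one tree without violation is then a Hamiltonian path. So the upper violation in Theorem 1.1 is within one of the best possible.

Our results have two limitations. We do not obtain violation one when the degree constraints are tight. Also, the theorems say nothing until $k$ exceeds a large constant times $\Lambda^2$, so they do not replace [19] for $k=1$.

### 1.1 Techniques

For $U\subseteq E$ write $x(U)=\sum_{e\in U}x_e$. We use the relaxation
$$\text{minimize } c(x)\quad\text{subject to}\quad x\in P(G),\quad A_v\le x(\delta(v))\le B_v\ \ (v\in V),\quad x_e\le 1/k\ \ (e\in E),$$
with $A_v=0$ if no lower bound is given. The average of the trees in a solution is feasible, so the optimum is at most $\mathrm{OPT}_k/k$. Theorem 1.1 follows by applying Theorem 1.2 with $\eta=1$ to an optimal $x$.

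We extract about $\sqrt k$ trees at a time. After each batch we need a fractional tree on the unused edges that has small coordinates and almost the same degrees as before. We construct it during the rounding, by tying its coordinates to the variables being rounded.

This second point brings its own tight constraints. Those with many undecided variables are few, and we keep them. Those with few undecided variables cannot just be deleted, since the point would leave the polytope. We replace them by a linear correction on the decided edges, obtained from symmetric exchanges. The same correction works whether a variable rises or falls. It can therefore be included in the linear program, which controls its effect on both cost and degrees.

### 1.2 Related Work

Fürer and Raghavachari [10] achieved violation one for a single tree without costs. Goemans [11] achieved violation two at optimal cost, and Singh and Lau [19] reduced this to one. Later work on a single tree treats matroid constraints at the vertices [20], laminar cut constraints [6], and faster algorithms for the unweighted case [5].

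The closest results on packings are the following. Király, Lau and Singh [15] extended the upper bound guarantee of [19] to matroids. Applied to the $k$-fold union of the graphic matroid, their theorem gives a union of $k$ edge-disjoint spanning trees with cost at most $\mathrm{OPT}_k$ and degrees at most $kB_v+1$. Hörsch [13], proving a conjecture of Kriesell, showed that any such union splits into $k$ trees whose degrees differ by at most $22\log k$ at each vertex. For $k=2$, Illingworth, Powierski, Scott and Tamitegama [14] obtained difference four. These results keep all $k$ trees, which ours do not. Asymptotic results for the related problem of covering by common independent sets of two matroids appear in [1].

Several of our ingredients are known. Deleting a constraint once it has few undecided variables goes back to Beck and Fiala [4]. Splitting a matroid along tight sets and relaxing its small parts is the iterative refinement of Linhares, Olver, Swamy and Zenklusen [16]. Bansal [2] observed that a slightly larger degree violation leaves a constant fraction of the dimensions free, and he used them to obtain concentration. We use them to maintain the second point. Symmetric exchanges within a convex decomposition underlie swap rounding [8], and extraction in small batches follows the pattern of Rödl's nibble [17].

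### 1.3 Organization

Section 2 contains two facts about base polytopes. Section 3 gives the procedure that rounds one point while maintaining another. Section 4 presents the packing algorithm and proves Theorem 1.2 apart from its lower bound on degrees. That bound is added in Section 5.

## 2. BASE POLYTOPES

For a matroid $M$ on a set $N$, let $P(M)$ be the convex hull of the characteristic vectors of its bases. For a possibly disconnected multigraph $H$, let $P(H)$ be this polytope for its graphic matroid. For $q\in P(M)$, let $F(q)$ be the smallest face containing $q$, and let $\operatorname{frac}(q)=\{e:0<q_e<1\}$. The first lemma is standard (see [18]).

**LEMMA 2.1.** *For $q\in P(M)$, one can partition $\operatorname{frac}(q)$ in polynomial time into sets $C$, called blocks, each carrying a minor $M_C$ of $M$, with the following properties. The face $F(q)$ consists of the vectors that agree with $q$ outside $\operatorname{frac}(q)$ and whose restriction to each block $C$ lies in $P(M_C)$. Moreover, $\dim P(M_C)=|C|-1$ and $q(C)$ is a positive integer. In particular,*
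$$\dim F(q)=\sum_C(|C|-1)\ \ge\ |\operatorname{frac}(q)|/2 .$$

PROOF. The sets $S$ with $q(S)=\operatorname{rank}(S)$ are closed under union and intersection. By uncrossing, a maximal chain $\emptyset=S_0\subset\dots\subset S_l=N$ of them spans all tight constraints. Such a chain can be found by submodular minimization. Thus $F(q)$ has dimension $|N|-l$ and is the product of the base polytopes of the minors $(M|S_i)/S_{i-1}$.

If $S_i\setminus S_{i-1}$ is a singleton, its coordinate is integral. Otherwise none of its coordinates is constant on $F(q)$, so all of them are fractional at the relative interior point $q$. These larger differences are the blocks. □

The next lemma lets the coordinates in a light set move independently, in either direction. It requires only small relative changes in the other coordinates.

**LEMMA 2.2.** *Let $q\in P(M)$, and let $L\subseteq N$ satisfy $q(L)<1$ and $q_e>0$ for all $e\in L$. One can find in polynomial time vectors $g^e$, $e\in L$, supported on $N\setminus L$, with $g^e(N)=1$ and $0\le g^e\le q/(1-q(L))$, such that*
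$$q+\sum_{e\in L}h_e(\chi_e-g^e)\in P(M)$$
*whenever $h_e\ge-q_e$ for all $e\in L$ and $\sum_{e\in L}\max(h_e,0)\le1-q(L)$.*

PROOF. Apply Edmonds' matroid intersection theorem [9] to $M$ and the matroid that allows at most one element of $L$. It shows that $q$ is a convex combination $\sum_B\mu_B\chi_B$ of bases with $|B\cap L|\le1$. Such a combination can be computed in polynomial time [12]. The bases avoiding $L$ have total weight $1-q(L)$, and those containing $e\in L$ have total weight $q_e$. Let $u^0$ and $u^e$ be the weighted averages of these families, so that
$$q=(1-q(L))u^0+\sum_{e\in L}q_eu^e .$$

Fix $e\in L$. Draw $B$ from $\mu$ conditioned on $e\in B$, and independently draw $B'$ from $\mu$ conditioned on $B'\cap L=\emptyset$. By symmetric exchange [7], there is $f\in B'\setminus B$ such that both $B-e+f$ and $B'+e-f$ are bases. Fix one such $f$ for each pair, and let $g^e$ be the expectation of $\chi_f$. Then $g^e(N)=1$ and $g^e\le u^0\le q/(1-q(L))$. In particular $g^e$ vanishes on $L$.

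Put $d^e=\chi_e-g^e$. Taking expectations shows that $u^e-d^e$ and $u^0+d^e$ lie in $P(M)$. With $h_e^\pm=\max(\pm h_e,0)$, the vector in the statement equals
$$\Big(1-q(L)-\sum_eh_e^+\Big)u^0+\sum_eh_e^+(u^0+d^e)+\sum_e(q_e-h_e^-)u^e+\sum_eh_e^-(u^e-d^e).$$
This is a convex combination of points of $P(M)$. □

## 3. A COUPLED ROUNDING ALGORITHM

In this section we round a point $t$ of one base polytope while a point $p$ of another follows it. The input consists of the following.

* A loopless multigraph $H$ with edge set $N$, a matroid base polytope $Q\subseteq[0,1]^N$, and a point $t^0\in Q$.
* A positive integer $\tau$ and a number $\alpha>0$ with $\tau\alpha\le1/3$.
* Affine functions $a_e:[0,1]\to[0,\alpha]$ for $e\in N$. We write $a(t)=(a_e(t_e))_{e\in N}$, and require that $p^0=a(t^0)$ is strictly positive and lies in $P(H)$.
* A linear objective $\Phi(t,p)$.
* A list of linear forms on $\mathbb R^N$, together with a polynomial time test that declares each form *safe* or *unsafe* at a given $t\in Q$.

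We assume that every $t\in Q$ satisfies
$$\#\{\text{forms unsafe at }t\}\ \le\ \dim F(t)-\tfrac9\tau\,|\operatorname{frac}(t)|,\tag{1}$$
where $F(t)$ is taken in $Q$.

**LEMMA 3.1.** *Under these assumptions, the algorithm in Figure 1 stops after polynomially many iterations. It returns a vertex $t^*$ of $Q$ and a point $p^*\in P(H)$ such that:*

*(i) for each form $\ell$ there is $t\in Q$ such that $\ell(t)=\ell(t^0)$, $\ell$ is safe at $t$, and $t^*\in F(t)$;*

*(ii) $p^*_e\le(1+2\tau\alpha)\,a_e(t^*_e)$ for all $e\in N$;*

*(iii) $|p^*(\delta(v))-p^0(\delta(v))|\le\tau\alpha\cdot\min\{2+\log_2|N|,\ 2+2p^0(\delta(v))\}$ for every vertex $v$ of $H$;*

*(iv) $\Phi(t^*,p^*)\le\Phi(t^0,p^0)$.*

An edge is *live* if its coordinate in the current point $t$ is fractional. The algorithm maintains disjoint subsets $C$ of $N$, each with a matroid $M_C$ and each either *open* or *closed*. It also maintains an affine correction $\xi$ supported on the closed sets. We put $p(u)=a(u)+\xi(u)$.

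> **Coupled Rounding Algorithm**
>
> Start with $t=t^0$ and $\xi=0$. The only open set is $N$, with the graphic matroid of $H$. All vertices and forms are *active*. Repeat:
>
> 1. Replace each open set $C$ by the blocks of $a(t)|_C$ in $P(M_C)$. These blocks are open.
> 2. Close each open set $C$ whose set $L$ of live edges has size less than $\tau$. To do so, apply Lemma 2.2 to $M_C$, $q=a(t)|_C$ and $L$, and define
> $$\xi(u)|_C=-\sum_{e\in L}(a_e(u_e)-q_e)\,g^e .$$
> 3. Deactivate each vertex incident with fewer than $\tau$ live edges, and each form that is safe at $t$.
> 4. Let $\lambda$ be the number of live edges. If $\lambda=0$, return $t$ and $p(t)$. Otherwise put $j=1+\lfloor\log_2(|N|/\lambda)\rfloor$.
> 5. Replace $t$ by an extreme point minimizing $\Phi(u,p(u))$ over the set of $u\in F(t)$ satisfying
>    * $\ell(u)=\ell(t^0)$ for each active form $\ell$;
>    * $a(u)|_C\in P(M_C)$ for each open set $C$;
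>    * $a(u)(\delta(v))=p^0(\delta(v))$ for each active vertex $v$;
>    * $|\xi(u)(\delta(v))|\le j\tau\alpha$ for each vertex $v$.

**Figure 1: Coupled Rounding Algorithm**

Closing a set does not change $p(t)$, and $j$ never decreases. So the current $t$ is always feasible in Step 5. The faces $F(t)$ are nested, so an integral coordinate of $t$ never changes again.

Each $a_e$ is positive on $(0,1)$ and less than one everywhere. Hence an edge that belongs to no block after Step 1 is not live, and its coordinate in $p$ stays zero. Progress is guaranteed by the following claim.

**CLAIM 3.2.** *On entering Step 5, the current $t$ is not an extreme point of the polytope defined there.*

PROOF. The point $t$ lies in the relative interior of $F(t)$. For each open set $C$, the point $a(t)|_C$ lies in the relative interior of $P(M_C)$, which has dimension $|C|-1$. Near $t$, the constraint for $C$ is therefore a single equation. There are at most $\lambda/\tau$ open sets and at most $2\lambda/\tau$ active vertices.

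Next we count the tight inequalities on $\xi$. Consider the first time Step 5 was entered with the present value of $j$. There were then fewer than $2\lambda$ live edges, and $|\xi(t)(\delta(v))|\le(j-1)\tau\alpha$ held for all $v$. Since that time, each of those edges has changed the vector $\xi(t)$ by at most $\alpha$ in $\ell_1$-norm, because $g^e$ has norm one. No other edge has changed it. A vertex whose inequality is now tight has seen a change of at least $\tau\alpha$. As each edge has two ends, there are at most $4\lambda/\tau$ such vertices.

Apart from the forms, we have counted at most $7\lambda/\tau$ tight constraints. All active forms are unsafe, so by (1) the dimension of $F(t)$ exceeds their number by at least $9\lambda/\tau$. Thus $t$ can move both ways along some nonzero direction. □

**Proof of Lemma 3.1.** Step 5 produces an extreme point. By Claim 3.2, the next iteration either stops or defines a different polytope. In the latter case $F(t)$ has shrunk, or an open set has been split, reduced or closed, or a vertex or form has been deactivated, or $j$ has grown. Each of these events occurs polynomially often.

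Consider a set $C$ at the moment it is closed. We have $q(L)\le\tau\alpha\le1/3$. For any later point $u$, the numbers $h_e=a_e(u_e)-q_e$, $e\in L$, satisfy $h_e\ge-q_e$ and $\sum_e|h_e|\le\tau\alpha\le1-q(L)$. Lemma 2.2 gives $p(u)|_C\in P(M_C)$. For open sets this membership is imposed in Step 5. By Lemma 2.1, $p(t)\in P(H)$ throughout.

For $f\in C\setminus L$ we have $q_f=a_f(t_f^*)$ and $g^e_f\le\frac32q_f$. On $L$ and outside the closed sets, $\xi$ vanishes. Therefore
$$|\xi(t^*)_f|\le\tfrac32\tau\alpha\,a_f(t^*_f)\qquad\text{for all }f\in N,\tag{2}$$
which gives (ii).

A vertex has at most $\tau-1$ live edges when it is deactivated. Hence
$$|a(t^*)(\delta(v))-p^0(\delta(v))|\le(\tau-1)\alpha .$$
By Step 5, $|\xi(t^*)(\delta(v))|$ is at most $(1+\log_2|N|)\tau\alpha$. By (2), it is also at most $\frac32\tau\alpha\,(p^0(\delta(v))+\frac13)$. Adding these estimates gives (iii).

By (1), every form is safe at an integral point, so every form is eventually deactivated. The point at which this happens satisfies (i). Finally, (iv) holds because no step increases $\Phi(t,p(t))$. □

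## 4. A +2 PACKING ALGORITHM

Fix $\eta$, $\beta$ and $\Lambda$ as in Theorem 1.2, and note that $\beta,\Lambda\ge1$. Set
$$\tau=\lceil324/\eta\rceil,\qquad K=(100\Lambda\tau/\eta)^2 .$$
The following lemma describes one batch. It is proved in Section 4.2.

**LEMMA 4.1.** *Let $k\ge K$ be an integer, let $s=\lfloor\sqrt k\rfloor$, and let $\rho\ge0$. Suppose $x\in P(G)$ satisfies $x_e\le1/k$ for all $e$ and $x(\delta(v))\le\beta+1$ for all $v$. Two calls to the Coupled Rounding Algorithm produce edge-disjoint spanning trees $T_1,\dots,T_s$ in the support of $x$, and a point $x'\in P(G)$, such that:*

*(a) $\operatorname{supp}x'\subseteq\operatorname{supp}x\setminus\bigcup_iT_i$, and $x'_e\le1/(k-s-6\tau)$ for all $e$;*

*(b) $|x'(\delta(v))-x(\delta(v))|\le12\Lambda\tau/k$ for all $v$;*

*(c) $d_{T_i}(v)<x(\delta(v))+2+\eta/2+6\Lambda\tau/\sqrt k$ for all $i$ and $v$;*

*(d) $\sum_ic(T_i)+\rho\,c(x')\le(s+\rho)\,c(x)$.*

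The parameter $\rho$ will be the number of trees still to be extracted after the batch.

> **Packing Algorithm**
>
> 1. Put $k_0=k$. While $k_j\ge K$, define $s_j=\lfloor\sqrt{k_j}\rfloor$ and $k_{j+1}=k_j-s_j-6\tau$. Let $J$ be the first index with $k_J<K$. Put $r_j=\sum_{i=j}^{J-1}s_i$.
> 2. Put $x^0=x$. For $j=0,\dots,J-1$, apply Lemma 4.1 to $x^j$ and $k_j$ with $\rho=r_{j+1}$. Output its $s_j$ trees, and let $x^{j+1}$ be the new fractional point.

**Figure 2: Packing Algorithm**

We first derive the guarantees of the algorithm from the lemma.

**THEOREM 4.2.** *Under the hypotheses of Theorem 1.2, the Packing Algorithm outputs $r\ge k-K-12\tau\sqrt k$ edge-disjoint spanning trees of total cost at most $r\,c(x)$. Each of them satisfies $d_T(v)<x(\delta(v))+2+\eta$ for all $v$.*

PROOF. For $j<J$ we have $k_{j+1}>0$ and $k_j-k_{j+1}\ge\sqrt{k_j}$. Thus $\sqrt{k_j}-\sqrt{k_{j+1}}\ge1/2$. It follows that $J\le2\sqrt k$ and
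$$\sum_{j<J}\frac1{k_j}\le\sum_{i\ge0}\frac1{(\sqrt K+i/2)^2}\le\frac1K+\frac2{\sqrt K}\le\frac3{\sqrt K}.$$
By (b) and induction,
$$|x^j(\delta(v))-x(\delta(v))|\le36\Lambda\tau/\sqrt K=0.36\,\eta .\tag{3}$$
Together with (a), this shows that the hypotheses of Lemma 4.1 hold for every batch.

The trees are edge-disjoint by (a). Their number is
$$r=r_0=k-k_J-6\tau J\ \ge\ k-K-12\tau\sqrt k .$$
By (c) and (3), every degree at $v$ is less than $x(\delta(v))+2+0.92\,\eta$. By (d), batch $j$ costs at most $r_jc(x^j)-r_{j+1}c(x^{j+1})$. These bounds telescope to $r\,c(x)$. □

### 4.1 A counting argument

Let $y$ be a point in the spanning tree polytope of a multigraph on $V$. Define
$$z_v^+=\max_T d_T(v)-y(\delta(v)),$$
where $T$ ranges over the trees in $F(y)$. Call $v$ *safe at $y$* if $z_v^+<2+\eta/2$. This can be tested by the greedy algorithm on the blocks of $y$. The next lemma is the fractional token count of [3, 15], with its surplus recorded.

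**LEMMA 4.3.** *Let $D=\dim F(y)$. Then $\sum_vz_v^+\le2D$, and at most $D-\frac9\tau|\operatorname{frac}(y)|$ vertices are unsafe at $y$.*

PROOF. The number $z_v^+$ is nonnegative, and it is at most the sum of $1-y_e$ over the fractional edges at $v$. Summing over $v$ and using Lemma 2.1,
$$\sum_vz_v^+\le2\sum_C(|C|-y(C))\le2\sum_C(|C|-1)=2D .$$
So at most $2D/(2+\eta/2)\le(1-\eta/5)D$ vertices are unsafe. On the other hand, $|\operatorname{frac}(y)|\le2D$ gives
$$D-\tfrac9\tau|\operatorname{frac}(y)|\ \ge\ (1-\eta/18)D.\tag{4}$$
This proves the second assertion. □

### 4.2 Extracting one batch

We now prove Lemma 4.1. Delete the edges outside the support of $x$. Since $x(E)\ge1$, we have $s\le k\le m$. In both calls below, $|N|\le m^2$ and $p^0(\delta(v))\le\beta+1$. The minimum in Lemma 3.1(iii) is therefore at most $6\Lambda$. The condition $\tau\alpha\le1/3$ follows in both calls from $k\ge K$.

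**First call: separating the supports.** Let $H$ consist of $s$ disjoint copies of $G$, so that $N=E\times\{1,\dots,s\}$. Let
$$Q=\Big\{t\ge0:\ \sum_it_{e,i}=1\text{ for all }e\Big\},$$
the base polytope of a partition matroid. Take
$$t^0\equiv1/s,\qquad a_{e,i}(u)=s\,x_e\,u,\qquad\alpha=s/k .$$
Then $p^0=(x,\dots,x)$. There are no forms, so (1) follows from Lemma 2.1. Let $\Phi$ be the total cost of $p$.

The vertex $t^*$ partitions $E$ into sets $E_1,\dots,E_s$. The point $p^*$ consists of points $y^1,\dots,y^s\in P(G)$. By (ii), $y^i$ is supported on $E_i$. Using $s^2\le k$, properties (ii)–(iv) give
$$y^i_e\le\frac{s+2\tau}k,\qquad|y^i(\delta(v))-x(\delta(v))|\le\frac{6\Lambda\tau}{\sqrt k},\qquad\sum_ic(y^i)\le s\,c(x).\tag{5}$$

**Second call: rounding the trees.** Now let $H=G$, and let $Q$ be the product of the spanning tree polytopes of the graphs $(V,E_i)$. For $e\in E_i$, put $t^0_e=y^i_e$ and
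$$a_e(u)=x_e\,\frac{1-u}{1-t_e^0}.$$
Then $p^0=x$. By (5), $0\le a_e\le1/(k-s-2\tau)\le2/k$ on $[0,1]$, so we may take $\alpha=2/k$. Let $\Phi(t,p)=c(t)+\rho\,c(p)$.

For each $i$ and $v$, use the form $t\mapsto t(\delta(v)\cap E_i)$. Declare it safe when $v$ is safe at $t|_{E_i}$. Summing Lemma 4.3 over $i$ proves (1).

The vertex $t^*$ consists of spanning trees $T_i\subseteq E_i$. Put $x'=p^*$. Since $a_e(1)=0$, property (ii) shows that $x'$ vanishes on these trees. It also gives
$$x'_e\le\frac{1+4\tau/k}{k-s-2\tau}\le\frac1{k-s-6\tau}.$$
This is (a). Property (iii) gives (b). By (i), $d_{T_i}(v)<y^i(\delta(v))+2+\eta/2$, and (5) then gives (c). Finally, (iv) and (5) give (d). □

### 4.3 Running time

There are at most $4\sqrt k$ calls, each with polynomially many iterations. The linear programs have polynomial time separation oracles, so optimal extreme points can be found by the ellipsoid method [12]. It remains to keep the numbers short. This takes two small modifications.

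*Within a call.* The only data of the linear programs that depend numerically on earlier extreme points are the vectors $q$ and $g^e$ of Step 2. Round the weights $\mu_B$ in the proof of Lemma 2.2 to positive multiples of $1/Z$ that sum to one. That proof then gives a nearby point $\tilde q\in P(M_C)$ and vectors $\tilde g^e$, all with entries of encoding length $O(\log Z)$. On the closed set, use
$$p(u)|_C=\tilde q+\sum_{e\in L}(a_e(u_e)-\tilde q_e)(\chi_e-\tilde g^e),\qquad \xi=p-a .$$
For any $\varepsilon>0$, a choice $Z=\mathrm{poly}(m)/\varepsilon$ ensures that each closing moves $p(t)$ by at most $\varepsilon$ in $\ell_1$-norm. To keep $t$ feasible, add $\varepsilon$ to the bound on $|\xi(u)(\delta(v))|$ for each set closed so far. There are at most $|N|$ closings.

Take $\varepsilon$ exponentially small in the input length of the call. The count $7\lambda/\tau$ in Claim 3.2 becomes at most $8\lambda/\tau$, which still suffices. The factor $3/2$ in (2) becomes at most $7/4$. Properties (i)–(iii) remain true, and (iv) holds up to an exponentially small additive error.

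*Between calls.* Fix one integer $Z'$, exponentially large in the original input length. After each call, replace $p^*$ by a cheapest vertex of
$$P(H)\cap\{p:\ \lfloor Z'p_e^*\rfloor\le Z'p_e\le\lceil Z'p^*_e\rceil\text{ for all }e\}.$$
An integral base polyhedron intersected with an integral box is integral [9, 18]. So the new coordinates are multiples of $1/Z'$. The support and the cost do not grow, and each coordinate moves by less than $1/Z'$. The coordinate bounds in Section 4.2 absorb this change, since they use $2$ where $7/4$ is available. The degree bounds absorb it, since Theorem 4.2 leaves $0.08\,\eta$ unused.

All numbers now have polynomial length. The total cost exceeds $r\,c(x)$ by at most an exponentially small amount. Both quantities are multiples of $1/Z_0$, where $Z_0$ is the product of the denominators in $c$ and $x$. Making the error smaller than $1/Z_0$ restores the exact inequality.

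## 5. DEGREE LOWER BOUNDS

To control the degrees from below, we change only the test for safety. With $y$ and $T$ as in Section 4.1, define
$$z_v^-=y(\delta(v))-\min_Td_T(v),\qquad R_v=z_v^++z_v^- .$$
Thus $R_v$ is an integer, the *range* of the degree of $v$ on $F(y)$. Now call $v$ safe at $y$ if $z_v^+<2+\eta/2$ and $z_v^-\le3$.

**LEMMA 5.1.** *With this definition, at most $\dim F(y)-\frac9\tau|\operatorname{frac}(y)|$ vertices are unsafe at $y$.*

**Proof of Theorem 1.2.** Use Lemma 5.1 in place of Lemma 4.3. Everything in Section 4 remains valid. In the second call, Lemma 3.1(i) now also gives $d_{T_i}(v)\ge y^i(\delta(v))-3$. By (3) and (5), $y^i(\delta(v))$ is within $0.42\,\eta$ of the original value $x(\delta(v))$, up to the negligible errors of Section 4.3. This gives the lower bound. Finally, $K+12\tau\sqrt k=O(\Lambda^2/\eta^4+\sqrt k/\eta)$. □

### 5.1 A counting argument for ranges

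We need a quantitative form of the count behind the two-sided theorem of Singh and Lau [19].

**CLAIM 5.2.** *For every $W\subseteq V$, we have $\sum_{v\in W}(R_v-1)\le2\dim F(y)$.*

PROOF. Delete the edges with $y_e=0$. Call a nonempty vertex set $S$ *tight* if the edges inside it have total value $|S|-1$. Let $\mathcal L$ be a maximal laminar family of tight sets. It contains $V$ and all singletons, and its constraints span all tight constraints [11, 19].

For a non-singleton $S\in\mathcal L$, let $E_S$ be the set of edges joining different children of $S$. These sets are nonempty and partition the edges, so
$$\dim F(y)=\sum_S(|E_S|-1).$$
For each tree $T$ in $F(y)$, the set $T\cap E_S$ is a spanning tree on the contracted children of $S$. Let $R_{v,S}$ be the range of $|T\cap E_S\cap\delta(v)|$ over these trees. Then $R_v\le\sum_SR_{v,S}$.

Put $\kappa(X)=\min\{2,|W\cap X|\}$. We show that
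$$\sum_{v\in W}R_{v,S}\ \le\ 2(|E_S|-1)+\sum_{X\text{ child of }S}\kappa(X)-\kappa(S).\tag{6}$$
If $|E_S|=1$, the left side is zero, and the right side is nonnegative because $\kappa$ is subadditive.

Suppose $|E_S|\ge2$, and let $m_X$ be the number of edges of $E_S$ at the child $X$. We claim that $m_X\ge2$. This is clear if $S$ has two children. If it has more and $m_X=1$, then the single edge at $X$ has value one. The union of the two children that it joins is then tight, contradicting the maximality of $\mathcal L$.

Next, the vertices of $W\cap X$ contribute at most $m_X-2+\kappa(X)$ to the left side of (6). This is immediate if $\kappa(X)$ is $0$ or $2$. If $W\cap X=\{v\}$, then either $v$ meets at most $m_X-1$ of these edges, or it meets all of them and every tree uses at least one. In both cases $R_{v,S}\le m_X-1$.

Since $S$ has at least two children, the total contribution is at most $2|E_S|-4+\sum_X\kappa(X)$. As $\kappa(S)\le2$, this proves (6).

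Sum (6) over $S$. The terms in $\kappa$ telescope to $|W|-\kappa(V)\le|W|$, and the claim follows. □

**Proof of Lemma 5.1.** Let $W$ be the set of unsafe vertices, and let $D=\dim F(y)$. If $z_v^+\ge2+\eta/2$, then $R_v\ge3$. If $z_v^->3$, then $R_v\ge4$. In either case,
$$3(R_v-1)+z_v^+\ \ge\ 8+\eta/2 .$$
By Claim 5.2 and the first assertion of Lemma 4.3, the left sides sum over $W$ to at most $8D$. Hence $|W|\le8D/(8+\eta/2)\le(1-\eta/17)D$. Inequality (4) completes the proof. □

## 6. CONCLUDING REMARKS AND OPEN QUESTIONS

When $k$ is large compared with $\Lambda^2$, iterative relaxation yields almost $k$ edge-disjoint spanning trees with optimal average cost and upper violation two. Two questions remain.

The first is whether violation one is possible without slack in the degree constraints. Our argument needs a constant fraction of free dimensions, and the count in Lemma 4.3 guarantees none at $\eta=0$.

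The second is how many trees must be lost. The term $\Lambda^2$ arises because corrections from different closed sets can reach one vertex at different times, so they need not cancel. We know of no instance in which any loss is necessary at violation two.
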